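# A Short Proof of Chen's 94%-Effectiveness Theorem for a Two-Stage Serial Inventory System

Claude

*Autonomous unpublished manuscript*

Chen (1999) identified a simple 94%-effective policy for a two-stage serial system with Poisson demand and setup costs at both stages, assuming that the upper stage has zero leadtime and that quantities are continuous. Under the same assumptions, we give a short, self-contained proof of his theorem, for the same policies and with the same constant. The proof uses only elementary properties of convex functions of one variable. A further calculation yields a policy of the same four-parameter form that is 98.5%-effective.

(*Multi-Echelon Inventory*; *Stochastic Demand*; *Worst Case Analysis*; *Power-of-Two Policies*)

## 1. Introduction

In many deterministic multi-echelon systems, a near-optimal policy can be found by solving a relaxation and rounding its reorder intervals to powers of two. The resulting policy is 94%-effective when the base period is given, and 98%-effective when the base period may be chosen (Maxwell and Muckstadt 1985, Roundy 1985). Here the *effectiveness* of a policy is the optimal long-run average cost divided by the cost of that policy.

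Chen (1999) carried the 94% guarantee over to a stochastic system. In his model, Stage 1 faces Poisson demand and is supplied by Stage 2, which buys from an outside source, and both stages pay setup costs. He assumes that the outside source delivers instantly and that quantities may be treated as continuous. We keep both assumptions throughout. His theorem has two cases, determined by the optimal order-up-to levels of two single-stage models. In one case it is optimal to operate the two stages as one. In the other, every Stage-1 batch size within a factor $\sqrt2$ of its single-stage optimum can be completed to a 94%-effective policy in which the number of shipments per order is a power of two.

The original proof rests on five lemmas and on five properties of the single-stage model adapted from Zheng (1992). The proofs of the lemmas and the adaptation are omitted from the published paper. We prove the theorem in full and assume none of these results. Three observations shorten the argument.

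The main one concerns the upper bound. Chen compares his policy with a single-stage policy by ordering four reorder points, rearranging a series of integrals, and comparing two areas. We observe that the equation defining his Stage-2 reorder point is the first-order condition of a convex function, so that the comparison takes one line. Second, a single inequality gives the lower bound in both cases, with no need for joint convexity or for a constrained single-stage problem. Third, a single chord inequality shows that a suitable power of two exists, with no need to study how the order quantity varies with the batch size.

Chen also remarks that his analysis does not reach the 98% known for deterministic systems. We obtain 98.5% by choosing the reorder points differently. This addition is not used in the proof of his theorem.

Much of our framework is inherited. The three single-stage models, the class of policies, and the statements of Theorems 1–3 are Chen's, and our steps may overlap with his unpublished proofs, which we have not seen. Induced penalties, and the device of flattening a convex cost beyond its minimum, go back to Clark and Scarf (1960). The induced-penalty bound with setup costs is due to Chen and Zheng (1994). Our one lemma is Zheng's (1992), and its proof uses the familiar level-set view of $(r,Q)$ policies (see also Federgruen and Zheng 1992 and Gallego 1998). Mitchell (1987) and Atkins and Sun (1995) obtained 98% guarantees for deterministic systems with backlogging.

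Later work has addressed a positive upstream leadtime. Hu and Yang (2014) give performance bounds for modified echelon $(r,Q)$ policies, and Hu (2026) proves a tight factor of $\sqrt2$ for echelon $(R,nQ)$ policies in two-stage systems with integer quantities. These results cover more systems than Chen's but do not give his constant. We know of no other proof of his theorem, and of no earlier 98% guarantee for his model.

Section 2 states the model and proves the single-stage lemma. Sections 3 and 4 derive the lower and upper bounds. Section 5 completes the proof of Chen's theorem, and Section 6 gives the 98.5%-effective policy.

## 2. Preliminaries

### 2.1. Model and Notation

Demand at Stage 1 is Poisson with rate $\lambda>0$, and shortages are backlogged at cost rate $p>0$. Stage $i$ has echelon holding cost rate $h_i>0$ and setup cost $K_i>0$. Orders reach Stage 2 at once, and shipments reach Stage 1 after a constant leadtime $L\ge0$. Write

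$$k_i=\lambda K_i,\qquad \alpha=\frac{p}{p+h_2},\qquad \epsilon(q)=\frac{q+q^{-1}}{2}.$$

When the system inventory level is $y$, cost is charged at rate $h_2y$. When the inventory position of Stage 1 is $y$, a further cost is charged at rate

$$G_1(y)=E\big[h_1(y-D)^++(p+h_2)(D-y)^+\big],$$

where $D$ is Poisson with mean $\lambda L$. Integrals without limits are over the real line, and $\int_a^b=-\int_b^a$.

### 2.2. Cyclic Policies

Since the supplier delivers instantly, Stage 2 need order only when it is empty and about to ship. Between two orders, the system inventory level descends through an interval $J=[r_2,r_2+Q_2]$. Suppose there are $n\ge1$ shipments in this cycle. After the $i$th, the position of Stage 1 descends through an interval $I_i=[r^i,r^i+Q^i]$ with $Q^i>0$. Both stages see the same demand, each shipment raises the position, and Stage 2 ends the cycle empty. Thus

$$\sum_{i=1}^nQ^i=Q_2,\qquad r^i<r^{i+1}+Q^{i+1}\quad(i<n),\qquad r^n=r_2. \tag{1}$$

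A *cyclic policy* repeats such a cycle. With continuous quantities, its average cost $C$ is given by

$$Q_2C=k_2+\int_Jh_2y\,dy+\sum_{i=1}^n\Big(k_1+\int_{I_i}G_1\Big). \tag{2}$$

Minimizing $C$ subject to (1) is Chen's formulation **P** of the control problem. As in his theorem, the *optimal cost* is the infimum in **P**. A lower bound for **P** applies to each cycle separately, so it also covers policies whose cycles vary.

### 2.3. The Single-Stage Model

Let $k>0$, and let $G$ be convex with $G(y)\to\infty$ as $|y|\to\infty$. For $Q>0$ put

$$C(r,Q)=\frac1Q\Big(k+\int_r^{r+Q}G\Big),\qquad C(Q)=\min_rC(r,Q).$$

For $a,b>0$, say that $G$ has *type* $(a,b)$ if its slopes lie in $[-b,a]$ and, for some $v$, we have $G(y)\ge\max\{a(y-v),\,b(v-y)\}$ for all $y$. Integrating the slope bounds gives, for every $z$ and for $w$ of either sign,

$$\int_z^{z+w}[G-G(z)]\le\frac{aw^2}{2},\qquad \int_{z-w}^{z}[G-G(z)]\le\frac{bw^2}{2}. \tag{3}$$

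**Lemma 1** (Zheng 1992). (a) *The function $C(r,Q)$ has a unique minimizer $(r^*,Q^*)$. If $C^*$ is the minimum and $S^*=r^*+Q^*$, then*

$$\{G\le C^*\}=[r^*,S^*],\qquad G(r^*)=G(S^*)=C^*,\qquad \int(C^*-G)^+=k.$$

(b) *If $G$ has type $(a,b)$, then $Q^*\le C^*(1/a+1/b)$, and $C(Q)\le\epsilon(Q/Q^*)\,C^*$ for all $Q>0$.*

**Proof.** (a) By continuity, there is $c>\min G$ with $\int(c-G)^+=k$. For $I=[r,r+Q]$,

$$Q\,[C(r,Q)-c]=\int_I(G-c)^++\int_{\mathbb R\setminus I}(c-G)^+\ge0 .$$

The convex function $G$ takes the value $c$ at exactly two points, and equality holds precisely when they are the endpoints of $I$.

(b) The first claim follows from $C^*=G(S^*)\ge a(S^*-v)$ and $C^*=G(r^*)\ge b(v-r^*)$. For the second, write $Q=Q^*+t/a+t/b$ and take $r=r^*-t/b$. By (3) and the first claim,

$$Q\,[C(r,Q)-C^*]=\int_{r^*-t/b}^{r^*}(G-C^*)+\int_{S^*}^{S^*+t/a}(G-C^*)\le\frac{(Q-Q^*)^2}{2(1/a+1/b)}\le\frac{C^*(Q-Q^*)^2}{2Q^*}.$$

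The last expression equals $QC^*[\epsilon(Q/Q^*)-1]$. □

## 3. Lower Bound

### 3.1. Three Single-Stage Models

We apply Lemma 1 to three models, and mark the associated quantities by the subscripts 1, 2 and 0.

The *Stage-1 model* has setup term $k_1$ and cost rate $G_1$. By Jensen's inequality, $G_1$ has type $(h_1,p+h_2)$ with $v=\lambda L$. Define

$$\bar G_1(y)=\min_{z\le y}G_1(z),\qquad G_{12}=(\bar G_1-C_1^*)^+,\qquad W=(C_1^*-G_1)^+.$$

The functions $\bar G_1$ and $G_{12}$ are convex and nonincreasing. The latter is the induced penalty: it equals $G_1-C_1^*$ to the left of $r_1^*$ and vanishes elsewhere. The function $W$ vanishes outside $[r_1^*,S_1^*]$, and $\int W=k_1$. Also,

$$G_1\ge C_1^*+G_{12}-W,\quad\text{with equality on }(-\infty,S_1^*]. \tag{4}$$

The *Stage-2 model* has setup term $k_2$ and cost rate

$$G_2(y)=h_2y+G_{12}(y)+(1-\alpha)C_1^*.$$

Its slopes lie in $[-p,h_2]$. With $v=-C_1^*/(p+h_2)$, the bound $\bar G_1(y)\ge-(p+h_2)y$ gives $G_2(y)\ge h_2(y-v)+(p+h_2)(v-y)^+$. Hence $G_2$ has type $(h_2,p)$.

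The *combined model* has setup term $k_1+k_2$ and cost rate $G_0(y)=h_2y+G_1(y)$. It describes the cyclic policies with $n=1$, which forward each order in full to Stage 1. The best of these, the *combined policy*, costs $C_0^*$.

### 3.2. The Bound

Put

$$B=C_2^*+\alpha C_1^*,\qquad \Gamma(y)=G_2(y)+\alpha C_1^*=h_2y+C_1^*+G_{12}(y).$$

Thus $B$ is the optimal single-stage cost for setup term $k_2$ and cost rate $\Gamma$, and it is attained on $[r_2^*,S_2^*]$. The function $\Gamma$ equals $G_0$ to the left of $r_1^*$ and is strictly increasing to the right. Lemma 1(a) therefore gives

$$r_2^*<r_1^*,\qquad G_0(r_2^*)=\Gamma(r_2^*)=\Gamma(S_2^*)=B. \tag{5}$$

**Theorem 1.** *Every cyclic policy costs at least $B$. If $S_2^*\le S_1^*$, then every cyclic policy costs at least $C_0^*$, so the combined policy is optimal.*

**Proof.** Cut $J$, from left to right, into intervals $J_n,\dots,J_1$ of lengths $Q^n,\dots,Q^1$. By (1), $r^i\le r_2+Q^{i+1}+\dots+Q^n$, which is the left endpoint of $J_i$. Since $G_{12}$ is nonincreasing, $\int_{I_i}G_{12}\ge\int_{J_i}G_{12}$. Moreover, $\int_{I_i}W\le k_1$ for $i<n$, and $\int_{I_n}W\le\int_JW$ because $I_n\subseteq J$. Substituting (4) in (2) now gives

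$$Q_2C\ge k_1+k_2+\int_J(\Gamma-W). \tag{6}$$

As $\int_JW\le k_1$, we get $Q_2C\ge k_2+\int_J\Gamma\ge Q_2B$.

Suppose $S_2^*\le S_1^*$, and let $\theta=\Gamma(S_1^*)$. By (5) and convexity, $\Gamma$ is nondecreasing to the right of $S_2^*$, and $B\le\theta$. Using the equality in (4),

$$k_1+k_2+\int_{r_2^*}^{S_1^*}G_0=k_2+\int_{r_2^*}^{S_1^*}\Gamma=BQ_2^*+\int_{S_2^*}^{S_1^*}\Gamma\le\theta\,(S_1^*-r_2^*).$$

Hence $C_0^*\le\theta$. So $\Gamma-W$ equals $G_0$ up to $S_1^*$ and is at least $C_0^*$ from there on. By (6) and Lemma 1(a),

$$Q_2(C-C_0^*)\ge k_1+k_2-\int(C_0^*-G_0)^+=0.\qquad\square$$

## 4. A Class of Cyclic Policies

Chen's policies have four parameters $(r_2,Q_2,r_1,Q_1)$ that satisfy, for some integer $n\ge1$,

$$Q_1>0,\qquad r_2<r_1,\qquad r_2+Q_2=r_1+nQ_1. \tag{7}$$

When the system inventory level falls to $r_2$, Stage 2 orders $Q_2$ units and brings the position of Stage 1 up to $r_1+Q_1$. The rest of the order leaves in $n-1$ batches of size $Q_1$, one each time that position falls to $r_1$. This is the cyclic policy with $I_i=[r_1,r_1+Q_1]$ for $i<n$ and $I_n=[r_2,r_1+Q_1]$.

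Write $d=r_1-r_2$ and $x=nQ_1$, so that $Q_2=d+x$. Subtracting $Q_2C_1^*$ from both sides of (2) gives

$$Q_2(C-C_1^*)=k_2+\int_{r_2}^{r_2+Q_2}h_2y\,dy+\int_{r_2}^{r_1}(G_1-C_1^*)+x\,[C_1(r_1,Q_1)-C_1^*]. \tag{8}$$

Let $\mathcal S$ be the set of these policies for which

$$G_1(r_1)=G_1(r_1+Q_1),\qquad G_1(r_2)=G_1(r_1)+h_2Q_2. \tag{9}$$

By convexity, the first equation says that $r_1$ minimizes $C_1(\cdot,Q_1)$. It also implies that $G_1$ is nonincreasing, and hence equal to $\bar G_1$, on $(-\infty,r_1]$.

**Theorem 2.** *Every policy in $\mathcal S$ has cost $C\le C_2(Q_2)+\alpha C_1(Q_1)$.*

**Proof.** Translate the two integrals in (8) together, keeping their lengths fixed. That is, let

$$\phi(r)=\int_r^{r+Q_2}h_2y\,dy+\int_r^{r+d}(\bar G_1-C_1^*).$$

The derivative $\phi'(r)=h_2Q_2+\bar G_1(r+d)-\bar G_1(r)$ is nondecreasing, and by (9) it vanishes at $r_2$. So $r_2$ minimizes $\phi$. Since $d\le Q_2$ and $G_{12}=(\bar G_1-C_1^*)^+$, we have for every $r$

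$$k_2+\phi(r_2)\le k_2+\phi(r)\le k_2+\int_r^{r+Q_2}[h_2y+G_{12}(y)]\,dy=Q_2\,[C_2(r,Q_2)-(1-\alpha)C_1^*].$$

Next, $h_2Q_2=G_1(r_2)-G_1(r_1)\le(p+h_2)d$, which is equivalent to $x\le\alpha Q_2$. Minimize over $r$ and insert both bounds in (8):

$$C-C_1^*\le C_2(Q_2)-(1-\alpha)C_1^*+\alpha\,[C_1(Q_1)-C_1^*].$$

The terms in $C_1^*$ cancel. □

## 5. 94%-Effective Policies

Theorem 1 settles the case $S_2^*\le S_1^*$. From now on assume $S_1^*<S_2^*$. Then $G_{12}(S_2^*)=0$, and (5) becomes

$$G_0(r_2^*)=B=h_2S_2^*+C_1^*. \tag{10}$$

Fix $Q_1>0$ and a minimizer $r_1$ of $C_1(\cdot,Q_1)$. (Chen takes the largest, but any will do.) The second equation in (9) reads

$$\psi(d)=h_2x,\qquad\text{where }\ \psi(d)=G_0(r_1-d)-G_0(r_1).$$

The function $\psi$ is convex, vanishes at $0$, and tends to infinity. Thus $\psi(d)/d$ is nondecreasing for $d>0$, and the equation has exactly one positive root $d(x)$ for each $x>0$. Furthermore, for any $x',d'>0$,

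$$\psi(d')\ge h_2x'\quad\Longrightarrow\quad x+d(x)\le\max\{1,x/x'\}\,(x'+d'). \tag{11}$$

Indeed, either $d(x)\le d'$, or else $h_2x/d(x)\ge\psi(d')/d'\ge h_2x'/d'$, in which case $d(x)\le(x/x')d'$.

For each integer $m\ge0$, the choice $x=2^mQ_1$ and $r_2=r_1-d(x)$ defines a policy in $\mathcal S$ with $2^m$ shipments per order. Call it $\pi_m$, and let $Q_2^m=x+d(x)$ be its order quantity.

**Theorem 3** (Chen 1999). *Suppose that $S_1^*<S_2^*$ and $Q_1^*/\sqrt2\le Q_1\le\sqrt2\,Q_1^*$. Then some integer $m\ge0$ satisfies $Q_2^*/\sqrt2\le Q_2^m\le\sqrt2\,Q_2^*$. For every such $m$, the policy $\pi_m$ costs at most $\epsilon(\sqrt2)B$, and its effectiveness is at least $2\sqrt2/3>94\%$.*

**Proof.** For any such $m$, Theorem 2 and Lemma 1(b) give

$$C\le\epsilon(Q_2^m/Q_2^*)\,C_2^*+\alpha\,\epsilon(Q_1/Q_1^*)\,C_1^*\le\epsilon(\sqrt2)\,B,$$

and $B$ is a lower bound by Theorem 1.

It remains to find $m$. Clearly $Q_2^m\to\infty$, and (11) with $x'=2^mQ_1$, $d'=d(x')$ and $x=2x'$ gives $Q_2^{m+1}\le2Q_2^m$. So the least $m$ with $Q_2^m\ge Q_2^*/\sqrt2$ will do, provided that $Q_2^0\le\sqrt2\,Q_2^*$.

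To verify this, split $[r_2^*,S_2^*]$ at $z=\max\{r_1,r_1^*\}$. That is, take $d'=z-r_2^*>0$ and $x'=S_2^*-z$. If $z=r_1^*$, then $x'>Q_1^*$. Otherwise $G_1(r_1+Q_1)=G_1(r_1)\le G_1(r_1^*)=C_1^*$, so $r_1+Q_1\le S_1^*$ and $x'>Q_1$. In both cases $Q_1\le\sqrt2\,x'$ and $G_1(z)\le C_1^*$. Since $r_1\le z$, convexity and (10) give

$$\psi(d')\ge G_0(z-d')-G_0(z)\ge B-h_2z-C_1^*=h_2x'.$$

Now (11) with $x=Q_1$ yields $Q_2^0\le\sqrt2\,(x'+d')=\sqrt2\,Q_2^*$. □

**Remark.** The constant $\epsilon(\sqrt2)=1.0606\ldots$ is the one that Chen rounds to $1.06$. Theorems 1 and 3 together are his main result.

## 6. A 98.5%-Effective Policy

If $Q_1$ may be chosen freely, the rounding error can be shared between the stages, as in deterministic systems (Roundy 1985). The obstacle noted by Chen is that (9) ties $Q_2$ to $Q_1$ in a complicated way. We avoid it by keeping the form (7) and replacing (9) with linear formulas.

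Let $x^*=S_2^*-r_1^*$. Since $x^*>Q_1^*$, there is $n\in\{1,2,4,\dots\}$ for which $\rho=x^*/(nQ_1^*)$ lies in $[1/\sqrt2,\sqrt2]$. Put

$$Q_1=\sqrt\rho\;Q_1^*,\qquad x=nQ_1=\frac{x^*}{\sqrt\rho},\qquad \Delta=x-x^*,\qquad u=\frac{h_1(Q_1-Q_1^*)}{p+h_1+h_2},$$

and set

$$r_1=r_1^*-u,\qquad r_2=r_2^*-u-\frac{h_2\Delta}{p},\qquad Q_2=Q_2^*+\frac{\Delta}{\alpha}. \tag{12}$$

**Theorem 4.** *Suppose that $S_1^*<S_2^*$. The policy (12) satisfies (7) and costs at most $\epsilon(2^{1/4})B<1.0151\,B$. Its effectiveness therefore exceeds $98.5\%$.*

**Proof.** The slopes of $G_0$ are at least $-p$, so (10) gives $h_2x^*=G_0(r_2^*)-G_0(r_1^*)\le p(Q_2^*-x^*)$. Thus $x^*\le\alpha Q_2^*$, and adding $\Delta$ gives $x\le\alpha Q_2$. Also $r_2+Q_2=S_2^*+\Delta-u=r_1+x$. Since $x<Q_2$, this proves (7).

By (10), the identity $k_2+\int_{r_2^*}^{S_2^*}(\Gamma-B)=0$ can be written as

$$k_2+\int_{r_2^*}^{S_2^*}h_2(y-S_2^*)\,dy+\int_{r_2^*}^{r_1^*}(G_1-C_1^*)=0.$$

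Use this identity and $k_1+\int_{r_1^*}^{S_1^*}(G_1-C_1^*)=0$ to eliminate $k_2$ and $k_1$ from (8). Only the displacements of the endpoints remain:

$$Q_2(C-B)=\int_{r_2}^{r_2^*}(G_0-B)+\frac{h_2(\Delta-u)^2}{2}+(n-1)\int_{r_1}^{r_1^*}(G_1-C_1^*)+n\int_{S_1^*}^{r_1+Q_1}(G_1-C_1^*).$$

Each integrand vanishes at the starred endpoint of its interval. By (3),

$$\begin{aligned}2Q_2(C-B)&\le p\Big(u+\frac{h_2\Delta}{p}\Big)^2+h_2(\Delta-u)^2+(n-1)(p+h_2)u^2+nh_1(Q_1-Q_1^*-u)^2\\&=\frac{h_2\Delta^2}{\alpha}+\frac{n\,(Q_1-Q_1^*)^2}{1/h_1+1/(p+h_2)}.\end{aligned}$$

By Lemma 1(b), the last denominator is at least $Q_1^*/C_1^*$, and $h_2\le C_2^*/(\alpha Q_2^*)\le C_2^*/x^*$. Dividing by $2Q_2\ge2x/\alpha$, we obtain

$$C-B\le C_2^*\,\frac{(x-x^*)^2}{2xx^*}+\alpha C_1^*\,\frac{(Q_1-Q_1^*)^2}{2Q_1Q_1^*}=[\epsilon(\sqrt\rho)-1]\,B.$$

Finally, $\epsilon(\sqrt\rho)\le\epsilon(2^{1/4})$, and $B$ is a lower bound by Theorem 1. □

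**Remark.** The policy (12) need not belong to $\mathcal S$, and it prescribes $Q_1$, so Theorem 4 does not contain Theorem 3. Both theorems concern zero leadtime at Stage 2 and continuous quantities.
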